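# Performative Policy Gradient: A Short Convergence Proof by Mixing Occupancies

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative Reinforcement Learning (RL), a deployed policy changes the rewards and transitions that it faces. Basu, Das, Driss and Mukherjee (2025) introduced Performative Policy Gradient (PePG). Their main theorem states that softmax PePG, with or without entropy regularisation, approaches the performatively optimal value up to a bias. We give a short, self-contained proof that never computes the gradient. We freeze the environment, mix the current occupancy measure with the optimal one, and differentiate once along the resulting curve of parameters. No performance difference lemma, policy gradient theorem or advantage function is needed, and one argument covers every regularisation strength. The proof also gives more: an $O(1/T)$ rate for the last iterate, a smaller bias, and a coverage condition on the visited policies only.

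## 1. Introduction

Classical RL optimises a policy in an environment that does not react to it. *Performativity* is the failure of this premise. It was formalised for supervised learning by Perdomo et al. (2020) and for RL by Mandal et al. (2023). A very small example shows what it costs a gradient method.

**Example 1 (A stationary policy that is not optimal).** Take one state, two actions and discount factor $\gamma$. If the deployed policy plays the first action with probability $p$, let both actions earn $\ell(p-\frac12)^2$, where $\ell>0$. Gradient ascent started at the uniform policy never moves, and loses $\ell/(4(1-\gamma))$. Thus, a general guarantee must contain a bias that grows with the sensitivity of the environment.

Most work in performative RL seeks *stable* policies, which are optimal in the environment they induce (Mandal et al., 2023; Rank et al., 2024; Mandal, 2026). Chen and Huang (2025) and Basu et al. (2025) seek *optimal* policies, which have the largest value after the environment has reacted. The former analyse a Frank–Wolfe method. The latter analyse PePG, which is gradient ascent on softmax parameters.

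The only proof we know of the PePG convergence theorem is the original one. It builds performative versions of the performance difference lemma and the policy gradient theorem, estimates the gradient coordinate by coordinate, and differentiates a resolvent twice. It then repeats most of these steps with entropy. This leads to a question.

> *How much of the classical policy gradient machinery does the convergence of PePG need?*

**Our contributions** show that little of it is needed.

**I. Gradient Domination from One Curve.** Let $w$ be the ratio of the optimal occupancy to the current one, both taken in the current environment. The parameter $\theta+\log(1-\alpha+\alpha w)$ realises their mixture exactly. Concavity along this curve gives gradient domination (Lemma 2).

**II. Ascent from a Dichotomy.** If the environment is very sensitive, the bias exceeds the range of the value function and there is nothing to prove. Otherwise, the product rule gives the one-sided curvature bound that gradient ascent needs (Lemma 3).

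**III. The Full Theorem.** Both parts of the theorem of Basu et al. follow, with its learning rate, its iteration count and the explicit bias from its proof (Corollary 1).

Appendix A credits the classical ideas that we use.

## 2. Preliminaries: From MDPs to Performative MDPs

### 2.1. Discounted MDPs and Occupancy Measures

Fix finite state and action sets $\mathcal S$ and $\mathcal A$, an initial distribution $\rho$, a discount factor $\gamma\in(0,1)$ and a regularisation parameter $\lambda\ge0$. Write $H=1/(1-\gamma)$. For a policy $\sigma$, let $h_\sigma(s)\in[0,\log|\mathcal A|]$ be the entropy of $\sigma(\cdot|s)$.

In an MDP with transitions $P$ and rewards $r$, the *occupancy measure* of $\sigma$ is
$$m(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k=s,\ a_k=a).$$
With $m(s)=\sum_a m(s,a)$, it satisfies
$$m(s,a)=m(s)\sigma(a|s),\qquad m(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}m(s,a)P(s'|s,a).\tag{1}$$
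These equations determine $m$, because $I-\gamma M$ is invertible for every stochastic matrix $M$. The regularised value of $\sigma$ is
$$\mathbb E\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)+\lambda h_\sigma(s_k)\big)=H\sum_{s,a}m(s,a)\Big(r(s,a)-\lambda\log\frac{m(s,a)}{m(s)}\Big),\tag{2}$$
where terms with $m(s,a)=0$ vanish. *The right side is concave in $m$*, since $x\log(x/y)$ is jointly convex. This is the log-sum inequality (Cover and Thomas, 2006, Theorem 2.7.1).

### 2.2. Performative MDPs and PePG

A Performative MDP (PeMDP) assigns transitions $P_\pi$ and rewards $r_\pi$ to every policy $\pi$. Let $d_\pi^\sigma$ and $V_\pi^\sigma$ be the occupancy measure and the value (2) of playing $\sigma$ in the environment induced by $\pi$.

We use the norms $\|r\|=\max_{s,a}|r(s,a)|$ and $\|P\|=\max_{s,a}\sum_{s'}|P(s'|s,a)|$, and write $\|\cdot\|_\infty$ for the largest absolute entry. The assumptions below are those of Basu et al., whose $\ell_1$ norms dominate ours.

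**Assumption 1 (Bounded Rewards).** For some $R_{\max}>0$ and all $\pi$, $\|r_\pi\|\le R_{\max}$.

**Assumption 2 (Smooth PeMDPs).** For all policies $\pi,\pi'$:

(a) $\|r_\pi-r_{\pi'}\|\le L_r\|\pi-\pi'\|_\infty$ and $\|P_\pi-P_{\pi'}\|\le L_P\|\pi-\pi'\|_\infty$.

(b) Both maps are differentiable. In the induced operator norms, $\|\nabla r_\pi-\nabla r_{\pi'}\|\le R_2\|\pi-\pi'\|_\infty$ and $\|\nabla P_\pi-\nabla P_{\pi'}\|\le T_2\|\pi-\pi'\|_\infty$.

Let $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ and $J(\theta)=V_{\pi_\theta}^{\pi_\theta}$. The solution of (1) depends smoothly on $(\sigma,P)$, so $J$ is continuously differentiable. As in the original analysis, PePG is the exact gradient iteration
$$\theta_{t+1}=\theta_t+\eta\nabla J(\theta_t).$$

Fix a performatively optimal policy $\pi^\star$, that is, a maximiser of $V_\pi^\pi$, and set
$$\mathrm{SubOpt}(\theta)=V_{\pi^\star}^{\pi^\star}-J(\theta).$$
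Our proofs hold for any comparator $\pi^\star$, so it may be either the regularised or the unregularised optimum.

**Definition 1 (Coverage).** With the convention $0/0=0$, let
$$C(\theta)=\max_{s,a}\frac{d_{\pi_\theta}^{\pi^\star}(s,a)}{d_{\pi_\theta}^{\pi_\theta}(s,a)},\qquad D(\theta)=\max_s\frac{d_{\pi_\theta}^{\pi^\star}(s)}{d_{\pi_\theta}^{\pi_\theta}(s)}.$$

A softmax policy plays every action, so a denominator vanishes only if its numerator does. Both measures have mass one, and hence $1\le D(\theta)\le C(\theta)<\infty$.

We use three constants:
$$B=R_{\max}+\lambda\log|\mathcal A|,\qquad \delta=L_rH+\gamma L_PBH^2,\qquad K=4(27B+R_2+2BT_2).$$
Every value lies in $[-BH,BH]$, so
$$\mathrm{SubOpt}(\theta)\le2BH.\tag{3}$$

## 3. Convergence Analysis of PePG

**The Statement to be Proved.** Theorem 3 of Basu et al., on smooth PeMDPs, treats (a) $\lambda=0$ and (b) $\lambda=\frac{(1-\gamma)R_{\max}}{1+2\log|\mathcal A|}$. For $\eta=O\big((1-\gamma)^2/|\mathcal A|\big)$, it asserts
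$$\min_{t<T}\mathrm{SubOpt}(\theta_t)\le\epsilon+O\Big(\frac{\mathsf{Cov}}{(1-\gamma)^2}\Big)\quad\text{when}\quad T=\Omega\Big(\frac{|\mathcal S||\mathcal A|^2\mathsf{Cov}^2}{\epsilon^2(1-\gamma)^3}\Big).\tag{4}$$
Here $\mathsf{Cov}$ is the supremum of $C(\theta)$ over all $\theta$ and over all initial distributions in the denominator.

Read literally, (4) is too easy, for two reasons. First, if the $O(\cdot)$ may hide $R_{\max}$, then (3) already implies it. Second, $\mathsf{Cov}=\infty$ whenever $|\mathcal A|\ge2$: choose $(s,a)$ with $\rho(s)\pi^\star(a|s)>0$ and let $\pi_\theta(a|s)\to0$.

We therefore prove a stronger form. We require coverage only at the iterates, where it is finite. We also match the explicit bias in the original proof,
$$\sqrt2\,(1+\mathsf{Cov})\frac{L_r+L_PB}{(1-\gamma)^2},\tag{5}$$
which has $2+\mathsf{Cov}$ in place of $1+\mathsf{Cov}$ in case (b). This bias is proportional to the sensitivity of the environment, so (3) does not give it.

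Assumptions 1 and 2 are in force throughout. The complete proofs are in Appendix B.

**Step 1: Freezing the Environment.** The constant $\delta$ is the price of evaluating a policy in the wrong environment.

> **Lemma 1 (Environment Shift).** For all policies $\sigma,\pi,\pi'$,
> $$|V_\pi^\sigma-V_{\pi'}^\sigma|\le\delta\,\|\pi-\pi'\|_\infty.$$

**Step 2: Mixing the Occupancies.** In the frozen environment, move the occupancy a fraction $\alpha$ towards that of $\pi^\star$. By concavity, this gains at least $\alpha(\mathrm{SubOpt}-\delta)$. The policy moves by at most about $\alpha D$, so unfreezing costs at most about $\alpha D\delta$.

> **Lemma 2 (Gradient Domination).** For every $\theta$,
> $$\mathrm{SubOpt}(\theta)\le\sqrt{|\mathcal S||\mathcal A|}\;C(\theta)\,\|\nabla J(\theta)\|_2+(1+D(\theta))\,\delta.$$

**Step 3: Ascent.** By (3), the bias $(1+D)\delta$ is informative only if $\delta<BH$. In that case $\gamma L_P\le1-\gamma$, which lowers the curvature bound from order $H^3$ to order $H^2$.

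> **Lemma 3 (Ascent).** If $\delta\le BH$ and $0<\eta\le(1-\gamma)^2/K$, then for every $\theta$,
> $$J(\theta+\eta\nabla J(\theta))\ge J(\theta)+\tfrac\eta2\|\nabla J(\theta)\|_2^2.$$

A scalar recursion combines the last two lemmas.

> **Theorem 1 (Last-iterate Convergence of PePG).** Let $\lambda\ge0$, $0<\eta\le(1-\gamma)^2/K$ and $T\ge1$, and let $\theta_0$ be arbitrary. If $C(\theta_t)\le C$ and $D(\theta_t)\le D$ for all $t<T$, then
> $$\mathrm{SubOpt}(\theta_T)\le\frac{2|\mathcal S||\mathcal A|C^2}{\eta T}+(1+D)\Big(\frac{L_r}{1-\gamma}+\frac{\gamma L_PB}{(1-\gamma)^2}\Big).$$

> **Corollary 1 (The Theorem of Basu et al.).** Let $\lambda\ge0$, $\epsilon>0$ and $\eta=\kappa(1-\gamma)^2/|\mathcal A|$ with $0<\kappa\le1/K$. If $C(\theta_t)\le C$ for all $t<T$, then
> $$\min_{t<T}\mathrm{SubOpt}(\theta_t)\le\epsilon+(1+C)\frac{L_r+L_PB}{(1-\gamma)^2}\quad\text{when}\quad T\ge\frac{8B}{\kappa}\cdot\frac{|\mathcal S||\mathcal A|^2C^2}{\epsilon^2(1-\gamma)^3}.$$

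In cases (a) and (b) we have $B\le\frac32R_{\max}$, so $\kappa$ can be chosen from $R_{\max}$, $R_2$ and $T_2$ alone. Since $\max_{t<T}C(\theta_t)\le\mathsf{Cov}$, the corollary gives both parts of (4), with a bias no larger than (5).

| Task | Basu et al. (2025) | This work |
|---|---|---|
| Environment shift | Performance difference lemma, Hellinger bound, regularised variant (their Lemmas 1, 2, 7) | Exchanging factors in a product |
| Gradient domination | Policy gradient theorem, then coordinatewise estimates (their Theorem 2, Lemma 3) | One directional derivative |
| Ascent | Second derivatives of a resolvent, for the value and for the entropy (their Lemmas 5, 6) | One-sided product rule |
| Regularisation | Separate proofs for two values of $\lambda$ | One proof for all $\lambda\ge0$ |

*Table 1. Ingredients of the two proofs.*

**Implications.**

*1. Rate.* Theorem 1 needs $O(1/\epsilon)$ iterations instead of $O(1/\epsilon^2)$, and it controls the last iterate.

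*2. Learning Rate.* Steps of order $(1-\gamma)^2$ are allowed, with no factor $1/|\mathcal A|$. The original proof takes the reciprocal of a smoothness constant that contains a term of order $(1-\gamma)^{-3}$ (its Lemma 5). Step 3 is what delivers the exponents stated in (4).

*3. Bias.* The bias involves only the state coverage $D$. If $\rho$ has full support, then $D(\theta)\le H/\min_s\rho(s)$ for every $\theta$. Some bias of order $\delta$ is necessary, since the loss in Example 1 equals $\delta/4$.

*4. Coverage.* If $\lambda>0$ and $\rho$ has full support, one finite $C$ works for all $T$ (Appendix C).

## 4. Discussions, Limitations, and Future Works

The convergence of PePG rests on three facts. The value is concave in the occupancy of a frozen environment, softmax parameters can follow a segment of occupancies, and unfreezing has a Lipschitz cost.

Like the original theorem, ours concerns exact gradients and counts iterations, not samples. The coverage $C$ can be very large, and for $\lambda=0$ we do not show that it stays bounded as $T$ grows. Some such dependence is unavoidable, because softmax policy gradient can need exponentially many steps even in static MDPs (Li et al., 2023). It would be interesting to treat sampled gradients, and to decide whether the factor $D$ in the bias is necessary.

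## References

- Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.
- Basu, D., Das, U., Driss, B., and Mukherjee, U. Performative policy gradient: Optimality in performative reinforcement learning. arXiv:2512.20576, 2025. Also *ICML*, 2026.
- Chen, Z. and Huang, H. Achieve performatively optimal policy for performative reinforcement learning. arXiv:2510.04430, 2025.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.
- Mandal, D. Local and global stability in performative reinforcement learning. arXiv:2609.06467, 2026.
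- Mandal, D., Triantafyllou, S., and Radanovic, G. Performative reinforcement learning. *ICML*, 2023.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. Performative prediction. *ICML*, 2020.
- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Rank, B., Triantafyllou, S., Mandal, D., and Radanovic, G. Performative reinforcement learning in gradually shifting environments. *UAI*, 2024.
- Wolf, F., Fatkhullin, I., and He, N. Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144, 2026.
- Yuan, R., Gower, R. M., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*, 2020.
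- Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021.

# Appendix

## A. Extended Related Works

**Performative RL.** The algorithm, the assumptions and the target theorem are due to Basu et al. (2025). So is the splitting of the gap into an environment shift and a gap in a fixed environment.

The closest argument to Lemma 2 is that of Chen and Huang (2025), who also obtain gradient domination by interpolating occupancies. Their endpoints come from two different environments. The mixture is then only approximately an occupancy measure, and they control the error with a recursion and second-order assumptions. Our endpoints come from the same environment, so the mixture is exact and Lemma 1 accounts for all of the performativity.

**Hidden Concavity.** The description (1) of occupancies is classical (Puterman, 1994, Section 6.9). Its use to prove global convergence of policy gradient through concavity is due to Zhang et al. (2020). Zhang et al. (2021) assume a local inverse of the map from parameters to occupancies, and Wolf et al. (2026) give one for anchored softmax policies. Our curve is such an inverse, restricted to a segment.

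**Policy Gradient Analysis.** Combining gradient domination with an ascent inequality is standard (Agarwal et al., 2021), and our final recursion is the one used by Mei et al. (2020). Lemma 1 is a form of the simulation lemma (Kearns and Singh, 2002). Yuan et al. (2022) obtain curvature of order $H^2$ in static MDPs from trajectory likelihoods. Lemma 3 carries a one-sided version of that bound over to PeMDPs. We use none of these results as a black box.

## B. Proofs for Section 3

Write $\tau=(s_0,a_0,\dots,s_k,a_k)$ and $c(s,a)=r_\pi(s,a)+\lambda h_\sigma(s)$, so that $\|c\|\le B$. Then $V_\pi^\sigma=\sum_{k\ge0}\gamma^kj_k$, where
$$j_k=\sum_\tau W(\tau)Y(\tau),\qquad W=\rho(s_0)\prod_{i=0}^k\sigma(a_i|s_i),\qquad Y=c(s_k,a_k)\prod_{i=0}^{k-1}P_\pi(s_{i+1}|s_i,a_i).\tag{6}$$
For any function $f$ and signed kernels $Q_i$, summing out the variables from last to first gives
$$\sum_\tau W(\tau)\Big|f(s_k,a_k)\prod_{i=0}^{k-1}Q_i(s_{i+1}|s_i,a_i)\Big|\le\|f\|\prod_{i=0}^{k-1}\|Q_i\|.\tag{7}$$

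### B.1. Proof of Lemma 1

Replace $\pi$ by $\pi'$ in the $k+1$ factors of $Y$, one at a time. By (7), $j_k$ changes by at most $(L_r+kL_PB)\|\pi-\pi'\|_\infty$. Now use $\sum_k\gamma^k=H$ and $\sum_kk\gamma^k=\gamma H^2$. ∎

### B.2. Proof of Lemma 2

Write $\pi=\pi_\theta$, $d=d_\pi^\pi$, $d^\star=d_\pi^{\pi^\star}$ and $w(s,a)=d^\star(s,a)/d(s,a)$. For $\alpha\in[0,1)$, define entrywise
$$\theta^\alpha=\theta+\log(1-\alpha+\alpha w),\qquad \pi_\alpha=\pi_{\theta^\alpha},\qquad d_\alpha=(1-\alpha)d+\alpha d^\star.$$

**Step 1: The curve realises the mixture.** If $d(s)>0$, then $\pi_\alpha(a|s)$ is proportional to $\pi(a|s)(1-\alpha+\alpha w(s,a))=d_\alpha(s,a)/d(s)$. Therefore
$$\pi_\alpha(a|s)=\frac{d_\alpha(s,a)}{d_\alpha(s)}=\pi(a|s)+\frac{\alpha d^\star(s)}{d_\alpha(s)}\big(\pi^\star(a|s)-\pi(a|s)\big).$$
If $d(s)=0$, then $d_\alpha(s)=0$ and $\pi_\alpha(\cdot|s)=\pi(\cdot|s)$.

So $d_\alpha$ satisfies the first equation in (1) with $\sigma=\pi_\alpha$. It satisfies the second with $P=P_\pi$, because $d$ and $d^\star$ do. Using also $d_\alpha(s)\ge(1-\alpha)d(s)$, we obtain
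$$d_\pi^{\pi_\alpha}=d_\alpha,\qquad\|\pi_\alpha-\pi\|_\infty\le\frac{\alpha D(\theta)}{1-\alpha}.$$

**Step 2: The value along the curve.** Concavity of (2), followed by Lemma 1 with $\|\pi^\star-\pi\|_\infty\le1$, gives
$$V_\pi^{\pi_\alpha}\ge(1-\alpha)V_\pi^\pi+\alpha V_\pi^{\pi^\star}\ge J(\theta)+\alpha\big(\mathrm{SubOpt}(\theta)-\delta\big).$$
Applying Lemma 1 once more,
$$J(\theta^\alpha)=V_{\pi_\alpha}^{\pi_\alpha}\ge J(\theta)+\alpha\Big(\mathrm{SubOpt}(\theta)-\delta-\frac{D(\theta)\,\delta}{1-\alpha}\Big).$$
The curve starts at $\theta$ with velocity $w-1$. Subtract $J(\theta)$, divide by $\alpha$ and let $\alpha\downarrow0$:
$$\langle\nabla J(\theta),\,w-1\rangle\ge\mathrm{SubOpt}(\theta)-(1+D(\theta))\,\delta.$$
Every entry of $w-1$ has absolute value at most $C(\theta)$, so Cauchy–Schwarz finishes the proof. ∎

### B.3. Proof of Lemma 3

The hypothesis $\delta\le BH$ gives
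$$L_r\le B,\qquad\gamma L_PH\le1.\tag{8}$$
Add $R_{\max}$ to every reward. This changes $J$ by a constant, and makes $0\le c\le2B$ and $Y\ge0$.

Fix $u$ with $\|u\|_\infty\le\frac12$, and take $\sigma=\pi=\pi_{\theta+\alpha u}$ in (6). Primes denote derivatives in $\alpha$. Each factor in (6) is bounded and has a bounded Lipschitz derivative, and hence so does $j_k$. Statements about second derivatives hold almost everywhere.

**Step 1: Policy factors.** Let $\psi(s,a)=u(s,a)-\sum_b\pi(b|s)u(s,b)$, and let $v(s)$ be the variance of $u(s,\cdot)$ under $\pi(\cdot|s)$. Then $(\log\pi)'=\psi$ and $(\log\pi)''=-v$, with $|\psi|\le1$ and $0\le v\le\frac14$. Since $W$ has $k+1$ policy factors,
$$|W'|\le(k+1)W,\qquad W''=W\Big[\Big(\sum_i\psi(s_i,a_i)\Big)^2-\sum_iv(s_i)\Big]\ge-(k+1)W.\tag{9}$$
Dropping the square, which can be of order $k^2$, is the benefit of a one-sided bound.

Similarly, $|\pi'|\le\pi$ and $|\pi''|=\pi|\psi^2-v|\le\pi$. The entropy satisfies $h'=-\sum_a\pi'\log\pi$ and $h''=-\sum_a\pi''\log\pi-v$. Thus $|h'|\le\log|\mathcal A|$ and $|h''|\le2\log|\mathcal A|$, where we use that $v=0$ if $|\mathcal A|=1$.

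**Step 2: Environment factors.** The chain rule, Assumption 2 and (8) give
$$\|P'\|\le L_P,\qquad\|P''\|\le L_P+T_2,$$
$$\|c'\|\le L_r+\lambda\log|\mathcal A|\le2B,\qquad\|c''\|\le L_r+R_2+2\lambda\log|\mathcal A|\le3B+R_2.$$
By the product rule and (7),
$$\sum_\tau WY\le2B,\qquad\sum_\tau W|Y'|\le2B(1+kL_P),$$
$$\sum_\tau W|Y''|\le3B+R_2+2B\big(3kL_P+kT_2+k(k-1)L_P^2\big).$$

**Step 3: Summation.** Insert these bounds and (9) into $j_k''=\sum_\tau(W''Y+2W'Y'+WY'')$. Using $Y\ge0$ and $2k\le k(k+1)$, we get $j_k''\ge-M_k$, where
$$M_k=(9B+R_2+2BT_2)(k+1)+7B\,k(k+1)L_P+2B\,k(k-1)L_P^2.$$
The sums of $\gamma^k(k+1)$, $\gamma^kk(k+1)$ and $\gamma^kk(k-1)$ are $H^2$, $2\gamma H^3$ and $2\gamma^2H^3$. So (8) yields
$$\sum_k\gamma^kM_k\le(9B+R_2+2BT_2+14B+4B)H^2=\tfrac14KH^2.$$
Each $j_k+\frac12M_k\alpha^2$ is convex in $\alpha$. Hence $J(\theta+\alpha u)+\frac18KH^2\alpha^2$ is convex, and lies above its tangent at $0$. Writing any vector $z$ as $\alpha u$ with $\alpha=2\|z\|_\infty$, we obtain
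$$J(\theta+z)\ge J(\theta)+\langle\nabla J(\theta),z\rangle-\tfrac12KH^2\|z\|_\infty^2.$$
Take $z=\eta\nabla J(\theta)$, and use $\|z\|_\infty\le\|z\|_2$ and $\eta KH^2\le1$. ∎

### B.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $\delta>BH$, then $(1+D)\delta>2BH$ and (3) gives the claim. Otherwise, Lemma 3 shows that $\Delta_t=\mathrm{SubOpt}(\theta_t)-(1+D)\delta$ is non-increasing. We may assume $\Delta_T>0$, so all earlier terms are positive too.

Put $\beta=\eta/(2|\mathcal S||\mathcal A|C^2)$. For $t<T$, Lemmas 3 and 2 give
$$\Delta_t-\Delta_{t+1}\ge\tfrac\eta2\|\nabla J(\theta_t)\|_2^2\ge\beta\Delta_t^2\ge\beta\Delta_t\Delta_{t+1}.$$
Thus $1/\Delta_{t+1}\ge1/\Delta_t+\beta$, and $\Delta_T\le1/(\beta T)$. ∎

*Proof of Corollary 1.* By (3), we may assume $\epsilon<2BH$. Let $N=2|\mathcal S||\mathcal A|C^2/(\eta\epsilon)$. Then $N\ge1$, because $\eta\epsilon\le2B/K\le1$. The condition on $T$ reads $T\ge2N\cdot2BH/\epsilon$, so $T-1\ge N$. Apply Theorem 1 to $\theta_{T-1}$ with $D=C$, and use $\delta\le(L_r+L_PB)H^2$. ∎

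## C. Coverage under Entropy Regularisation

This appendix is not needed for Theorem 1 or Corollary 1. Related lower bounds on action probabilities appear in Mei et al. (2020) and Chen and Huang (2025). Conservation of the row sums of $\theta$ is also used by Agarwal et al. (2021).

**Proposition 1.** If $\lambda>0$ and $\rho_{\min}=\min_s\rho(s)>0$, then $\sup_tC(\theta_t)<\infty$ for every $\theta_0$ and every $\eta>0$.

*Proof.* Write $\pi=\pi_\theta$ and $d=d_\pi^\pi$, so that $J=H\sum_{s,a}d(s,a)(r_\pi(s,a)+\lambda h_\pi(s))$. By (1) and Assumption 2(a), $d$ and $r_\pi$ are Lipschitz in $\pi$.

Fix $(s,a)$ and put $p=\pi(a|s)$. Every entry of $\partial\pi/\partial\theta_{s,a}$ has absolute value at most $p$. Hence
$$\frac{\partial J}{\partial\theta_{s,a}}=p\Big[\lambda Hd(s)\Big(\log\frac1p-h_\pi(s)\Big)+b\Big],$$
where $|b|$ is bounded independently of $\theta$. In particular, all partial derivatives are bounded by some $G$. Since $Hd(s)\ge\rho_{\min}$ and $h_\pi\le\log|\mathcal A|$, there is a $p_0>0$ such that this derivative is nonnegative whenever $p\le p_0$.

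Adding a constant to a row $\theta_{s,\cdot}$ does not change $J$. So the iteration preserves row sums, and we may take them to be zero. Each row then has a nonnegative entry, which gives $p\le e^{\theta_{s,a}}$. Thus a coordinate below $\log p_0$ does not decrease, and any other coordinate falls by at most $\eta G$ in one step.

All coordinates therefore stay bounded below, and the zero row sums bound them above. So $\pi_{\theta_t}(a|s)\ge p_1$ for some $p_1>0$ and all $t,s,a$. It follows that $C(\theta_t)\le H/(\rho_{\min}p_1)$. ∎
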